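\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ov}{\overline}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NC}{\mathsf{NC}^1}
\newcommand{\DLT}{\mathsf{DLOGTIME}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\CH}{\mathsf{CH}}
\newcommand{\PSPACE}{\mathsf{PSPACE}}
\newcommand{\SSM}{\mathsf{SSM}}
\newcommand{\Tri}{\mathsf{Tri}}
\newcommand{\Dom}{\mathsf{Dom}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\exc}{exc}

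\title{The Limits of Uniformity and Precision\\ for Tridiagonal State-Space Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Li, Liang, Shi and Song strengthened the $\TC$ simulation of diagonal state-space models (SSMs) in two ways: from $\LL$-uniform to $\DLT$-uniform circuits, and from logarithmic to polynomial precision. We show that, under complexity assumptions, neither improvement survives when each state is coupled to its two neighbors. We study one SSM layer of growing dimension whose state matrix is symmetric, tridiagonal and negative semidefinite. The other data are polynomially bounded, and precision means additive error.

First, when the matrix is part of the input, approximating the output within $1/8$ is $\NC$-hard, even for bounded integer entries and polynomial condition number. When the matrix is hard-wired and computable in uniform $\TC$, the layer has $\LL$-uniform $\TC$ circuits, but some such layer has no $\DLT$-uniform ones unless $\CH=\PSPACE$.

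Second, for diagonally dominant matrices we give $\DLT$-uniform $\TC$ circuits at $O(\log N)$ bits of precision, where $N$ is the input length. The same problem is $\NC$-hard at $N^{\eps}$ bits. It leaves $\TC$ at every precision $\omega(\log N)$, provided that a known lower bound for small-distance connectivity extends from AND/OR circuits to threshold circuits.
\end{abstract}

\section{Introduction}

A state-space model (SSM) processes a sequence by discretizing a linear differential equation $h'=Ah+Bx$. The structure of the state matrix $A$ is the main design choice. S4~\cite{ggr22} uses a diagonal matrix with a low-rank correction. Later models, including Mamba~\cite{gd23}, use a diagonal matrix. A standard argument for this simplification is that almost every state matrix can be diagonalized without changing the input-output map~\cite{ggb22}.

Circuit complexity describes how parallel these models are. Merrill, Petty and Sabharwal~\cite{mps24} simulated diagonal SSMs of logarithmic precision in $\LL$-uniform $\TC$. Chen, Li, Liang, Shi and Song~\cite{cll24} raised the precision to polynomial and tightened the uniformity to $\DLT$. They also let the state dimension grow, and their circuits carry out the discretization $\exp(\Delta A)$. Since those circuits are uniform and the weights are arbitrary, the weights have to be read as part of the input. Diagonalization is then no longer free, because the circuit would have to perform it. This leads to our question:
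{\it do the gains in uniformity and in precision extend to state matrices that are only slightly non-diagonal?}

We consider symmetric, tridiagonal, negative semidefinite matrices, and call this class $\Tri$. Each of them is orthogonally similar to a real nonpositive diagonal matrix, as used in Mamba. All transitions of the layer commute and have eigenvalues in $(0,1]$. The diagonally dominant members, which include the generators of diffusion on a line, form the subclass $\Dom$. Table~\ref{tab:results} shows what happens for these two classes.

\begin{table}[!ht]
\centering
\caption{Circuit complexity of an SSM layer on inputs of length $N$. The first two rows concern floating-point computations. In the other rows, precision $p$ means additive error $2^{-p}$ (Definition~\ref{def:problem}).}
\label{tab:results}
\small
\begin{tabular}{|l|l|l|l|}
\hline
Reference & State matrix & Precision & Circuit complexity\\
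\hline
\cite{mps24} & diagonal & $O(\log N)$ & $\LL$-uniform $\TC$\\
\cite{cll24} & diagonal & $\poly(N)$ & $\DLT$-uniform $\TC$\\
\hline
Theorem~\ref{thm:tri_hard} & $\Tri$ & $3$ & $\NC$-hard\\
Theorem~\ref{thm:l_uniform} & $\Tri$, hard-wired & $\poly(N)$ & $\LL$-uniform $\TC$\\
Theorem~\ref{thm:uniformity} & $\Tri$, hard-wired & $3$ & not $\DLT$-uniform unless $\CH=\PSPACE$\\
\hline
Theorem~\ref{thm:dom_tc0} & $\Dom$ & $O(\log N)$ & $\DLT$-uniform $\TC$\\
Theorem~\ref{thm:precision} & $\Dom$ & $\omega(\log N)$ & not in $\TC$ under Hypothesis~\ref{hyp:conn}\\
Theorem~\ref{thm:precision} & $\Dom$ & $N^{\eps}$ & $\NC$-hard\\
\hline
\end{tabular}
\end{table}

Our contributions are the following. Step sizes, input values and projections are polynomially bounded throughout.
\begin{itemize}
\item For $\Tri$, approximating the output within $1/8$ is $\NC$-hard. The hard matrices have bounded integer entries and polynomial condition number, and the discretization step alone is already hard (Theorem~\ref{thm:tri_hard}).
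\item The two uniformity conditions come apart. Hard-wired matrices from $\Tri$ that are computable in uniform $\TC$ always admit an $\LL$-uniform simulation. If they always admit a $\DLT$-uniform one, then $\CH=\PSPACE$ (Theorems~\ref{thm:l_uniform} and~\ref{thm:uniformity}).
\item The two precision regimes come apart. For $\Dom$, precision $p$ is achieved in constant depth and size $\poly(N,2^p)$, whatever the norm or condition number of $A$ (Theorem~\ref{thm:dom_tc0}). Polynomial size is impossible at $p=N^\eps$ unless $\TC=\NC$, and at any $p=\omega(\log N)$ under Hypothesis~\ref{hyp:conn} (Theorem~\ref{thm:precision}).
\end{itemize}

Two ideas drive the proofs. The first is a commutator construction in the style of Barrington~\cite{bar89} that keeps a tridiagonal matrix positive definite and loses only a constant factor in conditioning per level of the formula. The second is an expansion of a long matrix product as a sum over binary trees, in which only trees of logarithmic size matter.

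\paragraph{Roadmap.}
Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes the model. The upper bounds are in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:hard}. Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:rational} proves an approximation lemma.

\section{Related Work}\label{sec:related}

\paragraph{Circuit Complexity of Sequence Models.}
The simulation in~\cite{cll24} builds on Chiang's analysis of transformers~\cite{chi25}. Non-diagonal SSMs with a fixed transition matrix of constant dimension are treated in~\cite[Theorem 4.2]{mps24}, using~\cite{mp00}. Merrill et al.~\cite{mjl26} prove completeness for $\NC$ and $\mathsf{PNC}^1$ for non-diagonal linear RNNs. There the hardness comes from transitions that vary with the token and do not commute. Recent work on diagonal models studies state tracking~\cite{skrc26} and the role of the arithmetic~\cite{ncb26}. Our hard instances are time-invariant and make no use of rounding effects.

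\paragraph{Tridiagonal Matrices and Width Two.}
A tridiagonal determinant is an entry of a product of $2\times2$ matrices; see~\cite{ms10} for the resulting complexity bounds. Evaluating such products exactly is known to be $\NC$-hard~\cite{rob93,aab99}. Ben-Or and Cleve~\cite{bc92} encode formulas by commutators in width three, and Bringmann, Ikenmeyer and Zuiddam~\cite{biz18} do so in width two with an infinitesimal parameter. Our Lemma~\ref{lem:encode} is a variant of these constructions that tracks precision, so the hardness at $N^\eps$ bits is close to known results. These width-two encodings store the answer in a residue or a low-order term. To our knowledge, hardness at constant error for well-conditioned positive definite tridiagonal matrices is new.

\paragraph{Approximate Linear Algebra.}
Without a bandwidth restriction, well-conditioned inversion is complete for unitary quantum logspace~\cite{fl18}, while Laplacian systems with inverse-polynomial spectral gap can be solved in randomized logspace~\cite{dlt17}. Our results give a similar contrast between $\NC$ and $\TC$. If the condition number is constant, the inverse of a band matrix decays exponentially away from the diagonal~\cite{dms84}, which makes approximation a local problem. Theorem~\ref{thm:dom_tc0} assumes no such decay. Its proof borrows Birkhoff's contraction principle~\cite{bir57}, a dyadic stopping rule of Calder\'on--Zygmund type, dyadic refinement of multiplicative functionals as in~\cite{lyo98}, and rational approximation of $e^{-\lambda}$ with real poles~\cite{ssv76}.

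\section{Preliminaries}\label{sec:prelim}

Section~\ref{sec:circuits} collects the complexity background, Section~\ref{sec:model} defines the problem, and Section~\ref{sec:tridiagonal} recalls how to invert a tridiagonal matrix.

\paragraph{Notation.}
Logarithms are binary. Unless stated otherwise, $\|\cdot\|$ is the Euclidean or spectral norm. The standard basis vectors are $e_i$. Rationals are stored as fractions that need not be reduced. We write
\[
E(q):=\begin{pmatrix}1&0\\ q&1\end{pmatrix},\qquad
R(r):=\begin{pmatrix}1&r\\ 0&1\end{pmatrix}.
\]

\subsection{Circuit Complexity}\label{sec:circuits}

The class $\TC$ is given by threshold circuits of constant depth and polynomial size, and $\NC$ by circuits of bounded fan-in and logarithmic depth. Both are $\DLT$-uniform~\cite{bis90} unless we say otherwise. Functions in $\TC$ are closed under composition and under polynomially many parallel calls. We call an approximation problem \emph{$\NC$-hard} if every language in $\NC$ can be decided by building one instance in $\TC$ and decoding any valid answer in $\TC$. The counting hierarchy is denoted by $\CH$.

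\begin{fact}[Arithmetic in $\TC$, \cite{hab02}]\label{fact:arith}
Comparison, division with remainder, iterated addition and iterated multiplication of integers are in $\TC$, and hence so are the corresponding operations on rationals. Iterated multiplication of univariate polynomials and Chinese remainder reconstruction from primes of logarithmic length are also in $\TC$. In particular, all of these are computable in logarithmic space.
\end{fact}

\begin{fact}[NAND trees, \cite{ruz81,bis90}]\label{fact:nand}
Evaluating a complete binary tree of NAND gates of even height, given its leaves, is $\NC$-complete under $\TC$ many-one reductions.
\end{fact}

Such a tree is the same as a complete tree with alternating OR and AND levels, which is the normal form of alternating logarithmic time.

\begin{fact}[Unary languages, \cite{ps88,all99}]\label{fact:tally}
If $\{1^k:k\in S\}$ is in $\TC$, then the set of binary expansions of the members of $S$ is in $\CH$.
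\end{fact}

This holds because uniform $\TC$ equals logarithmic time on threshold Turing machines with a constant number of thresholds.

\emph{Distance-$k$ connectivity} asks whether a directed graph on $w$ vertices has a path of length at most $k$ between two designated vertices. The next hypothesis is used only in Theorem~\ref{thm:precision}(b).

\begin{hypothesis}[Small-distance connectivity]\label{hyp:conn}
For every constant $c$ there is a $j\ge1$ such that distance-$2^j$ connectivity has no non-uniform threshold circuits of depth $c$ and size $O(w^{cj})$.
\end{hypothesis}

For AND/OR circuits this statement is a theorem~\cite{bip98,cost16}: at fixed depth, the exponent of $w$ grows exponentially with $j$. For threshold circuits it is unproved.

\subsection{State-Space Layers}\label{sec:model}

\begin{definition}[SSM layer]\label{def:layer}
An instance consists of $A\in\Q^{n\times n}$ and, for $t=1,\dots,L$, a rational step size $\Delta_t>0$, vectors $B_t,C_t\in\Q^n$ and an input $x_t\in\Q$. Let $G(\tau):=\int_0^\tau e^{sA}\,ds$. Starting from $h_0=0$, the layer computes
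\[
\ov A_t=e^{\Delta_tA},\qquad \ov B_t=G(\Delta_t)B_t,\qquad
h_t=\ov A_th_{t-1}+\ov B_tx_t,\qquad y_t=C_t^\top h_t .
\]
We write $N$ for the bit length of the instance, which may be padded. All $\Delta_t$, $x_t$ and entries of $B_t,C_t$ must have absolute value at most $N$. No such bound is placed on $A$.
\end{definition}

For invertible $A$ we have $G(\Delta)B=(\Delta A)^{-1}(e^{\Delta A}-I)\Delta B$, which is the zero-order hold discretization of~\cite{gd23,cll24}. The dependence on $t$ covers selective layers. Our lower bounds do not use it.

\begin{definition}[Evaluation at precision $p$]\label{def:problem}
Let $\Tri$ be the class of symmetric, tridiagonal, negative semidefinite matrices. Let $\Dom\subseteq\Tri$ consist of the symmetric tridiagonal matrices with $-A_{ii}\ge\sum_{j\ne i}|A_{ij}|$ for all $i$. For a class $\mathcal A$, the problem $\SSM(\mathcal A,p)$ is to compute rationals $\tilde y_t$ with $|\tilde y_t-y_t|\le2^{-p(N)}$ for all $t$, under the promise that $A\in\mathcal A$.
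\end{definition}

We compare with the exact output because a non-diagonal matrix exponential does not come with a prescribed sequence of floating-point operations. The lower bounds therefore apply to every implementation that achieves the stated accuracy.

\subsection{Tridiagonal Inverses}\label{sec:tridiagonal}

Let $W$ be an invertible symmetric tridiagonal $n\times n$ matrix. Let $\theta_i$ be its principal minor on the indices $1,\dots,i$ and $\phi_i$ its principal minor on $i,\dots,n$, with $\theta_0=\phi_{n+1}=1$. Cramer's rule gives
\begin{equation}\label{eq:inverse}
(W^{-1})_{ij}=(-1)^{i+j}\,W_{i,i+1}\cdots W_{j-1,j}\,\frac{\theta_{i-1}\phi_{j+1}}{\theta_n}\qquad(i\le j).
\end{equation}

\section{Complexity of Tridiagonal SSMs}\label{sec:upper}

Section~\ref{sec:resolvent} reduces a layer to matrix inversion. Sections~\ref{sec:light} and~\ref{sec:long} approximate products of nonnegative $2\times2$ matrices. Section~\ref{sec:dom} gives the bound for $\Dom$, and Section~\ref{sec:wired} treats hard-wired matrices.

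In this section, \emph{constant depth and size $\poly(N,2^s)$} means computable by a $\TC$ function that receives $2^s$ in unary together with its $N$ input bits.

\subsection{From SSMs to Resolvents}\label{sec:resolvent}

\begin{lemma}[Approximating the exponential, proved in Appendix~\ref{app:rational}]\label{lem:rational}
Given $m\ge1$ in unary, one can compute in $\TC$ a list of $O(m)$ pairs of rationals $(c_j,z_j)$ with $z_j\ge1$, $\sum_jc_j=1$ and $\sum_j|c_j|\le2^{O(m)}$, such that
\[
\Big|e^{-\lambda}-\sum_j\frac{c_j}{1+\lambda/z_j}\Big|\le2^{-m}\min\{1,\lambda\}\qquad\text{for all }\lambda\ge0.
\]
\end{lemma}

\begin{lemma}[Reduction to resolvents]\label{lem:resolvent}
Let $A$ be symmetric and negative semidefinite, and let $p$ be given in unary. From an instance one can compute in $\TC$ a list of rationals $u\ge0$ and an integer $s=O(p+\log N)$ with the following property. Given the entries of the matrices $(I-uA)^{-1}$ within $2^{-s}$, all $y_t$ can be computed within $2^{-p}$ in $\TC$.
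\end{lemma}

\begin{proof}
Unrolling the recurrence gives
\begin{equation}\label{eq:unroll}
y_t=\sum_{i\le t}C_t^\top e^{(\Delta_{i+1}+\dots+\Delta_t)A}\,G(\Delta_i)B_ix_i .
\end{equation}
Since $\sum_jc_j=1$, we have
\[
\frac1\lambda\Big(1-\sum_j\frac{c_j}{1+\lambda/z_j}\Big)=\sum_j\frac{c_j/z_j}{1+\lambda/z_j}.
\]
By Lemma~\ref{lem:rational}, the right side is within $2^{-m}$ of $(1-e^{-\lambda})/\lambda$, and this extends to $\lambda=0$ by continuity. Put $Y_j(\tau)=(I-\tau A/z_j)^{-1}$ for $\tau\ge0$. The spectral theorem yields
\[
\Big\|e^{\tau A}-\sum_jc_jY_j(\tau)\Big\|\le2^{-m},\qquad
\Big\|G(\tau)-\tau\sum_j\frac{c_j}{z_j}Y_j(\tau)\Big\|\le\tau2^{-m}.
\]
The sum~\eqref{eq:unroll} has at most $N$ terms, and each factor in it has norm $\poly(N)$. So it suffices to take $m=p+O(\log N)$ and to know the entries of the $Y_j(\tau)$ within $2^{-s}$ for a suitable $s=O(m)$. The remaining operations are covered by Fact~\ref{fact:arith}.
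\end{proof}

For diagonal $A$ the resolvents can be computed exactly. Hence diagonal negative semidefinite layers are in $\TC$ at polynomial precision in the sense of Definition~\ref{def:problem} too, in agreement with~\cite{cll24}.

\subsection{Light Products}\label{sec:light}

A \emph{positive word} is a sequence $F_1,\dots,F_\ell$ of matrices of the form $E(q)$ or $R(r)$ with rational $q,r\ge0$. Its \emph{product} is $M=F_\ell\cdots F_1$. Let $\bar q$ be the sum of the parameters of its $E$-factors, and $\bar r$ that of its $R$-factors. Then $\det M=1$ and, entrywise,
\begin{equation}\label{eq:lower}
M\ \ge\ \Omega:=\begin{pmatrix}1&\bar r\\ \bar q&1\end{pmatrix}.
\end{equation}
The word is \emph{light} if $\bar q\bar r\le1$, and \emph{heavy} otherwise.

\begin{lemma}[Light products]\label{lem:light}
Every entry of the product of a light word of bit length $N$ can be approximated with relative error $2^{-s}$ in constant depth and size $\poly(N,2^s)$.
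\end{lemma}

\begin{proof}
If $\bar q\bar r=0$, then $M=\Omega$. Otherwise we use, in this proof only, the norm $\|X\|:=2\max_{a,b}|X_{ab}|/\Omega_{ab}$. It is submultiplicative because $\Omega^2\le2\Omega$ entrywise. By~\eqref{eq:lower}, it suffices to approximate $M$ within $2^{-s}$ in this norm.

\emph{Step 1: parametrization.} Discard identity factors and write $F_i=I+X_i$. Then $X_i^2=0$ and $\sum_i\|X_i\|=4$. Divide $[0,4]$ into consecutive intervals $J_i$ of lengths $\|X_i\|$. For an interval $J\subseteq[0,4]$ put $X_i(J)=X_i\,|J\cap J_i|/|J_i|$, and define
\[
X(J)=\sum_iX_i(J),\qquad M(J)=(I+X_\ell(J))\cdots(I+X_1(J)),\qquad H(J)=M(J)-I-X(J).
\]
The matrix $X(J)$ is computable in $\TC$ from the word and the endpoints of $J$. For $|J|\le1/4$ we have $\|X(J)\|\le|J|$ and $\|H(J)\|\le e^{|J|}-1-|J|\le|J|^2$.

Since $X_i^2=0$, the function $M(\cdot)$ is multiplicative over adjacent intervals. So if $J'$ and $J''$ are the left and right halves of $J$, then
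\begin{equation}\label{eq:rec}
H(J)=H(J')+H(J'')+\big(X(J'')+H(J'')\big)\big(X(J')+H(J')\big).
\end{equation}

\emph{Step 2: a convergent expansion.} For dyadic intervals $J$ of length at most $1/4$, define formal power series $H_J(z)=\sum_{k\ge1}H_{J,k}z^k$ by
\begin{equation}\label{eq:series}
H_J(z)=z\Big(H_{J'}(z)+H_{J''}(z)+\big(X(J'')+H_{J''}(z)\big)\big(X(J')+H_{J'}(z)\big)\Big).
\end{equation}
This determines the coefficients by induction on $k$. We claim that for every $K$ and every such $J$,
\begin{equation}\label{eq:decay}
\sum_{k\le K}\|H_{J,k}\|\,(3/2)^k\le4|J|^2 .
\end{equation}
This is trivial for $K=0$. If it holds for $K-1$, then by~\eqref{eq:series} the left side is at most
\[
\frac32\Big(2|J|^2+\big(|J|/2+|J|^2\big)^2\Big)\le\frac32\Big(2+\frac9{16}\Big)|J|^2\le4|J|^2 .
\]
So the series converge absolutely at $z=1$, and their values satisfy~\eqref{eq:rec}.

To see that $H_J(1)=H(J)$, let $\rho$ be the supremum of $\|H_J(1)-H(J)\|/|J|^2$ over these intervals. It is at most $5$. Subtracting the two recursions gives
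\[
\|H_J(1)-H(J)\|\le2\cdot\frac{\rho|J|^2}4\Big(1+\frac{|J|}2+|J|^2\Big)\le\frac{19}{32}\rho|J|^2 .
\]
Hence $\rho=0$. By~\eqref{eq:decay}, the sum $\sum_{k\le K}H_{J,k}$ is therefore within $(2/3)^K$ of $H(J)$.

\emph{Step 3: the circuit.} The bracket in~\eqref{eq:series} expands into six terms. Unrolling it writes $H_{J,k}$ as a sum over trees with $k$ nodes, in which each node selects one of the six terms. The preorder list of the selections determines the tree, so there are at most $6^k$ trees. Each tree contributes an ordered product of at most $2k$ matrices $X(\cdot)$, taken on dyadic subintervals of $J$.

Take $K=O(s)$ and process all lists of length at most $K$ in parallel. Checking that a list encodes a tree, and finding the intervals that it refers to, only requires counting. An entry of a product of $2K$ matrices of size $2\times2$ is a sum of at most $2^{2K}$ iterated products of rationals. This takes constant depth and size $\poly(N,2^s)$.

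Finally, $M$ is the product of the matrices $M(J)$ over sixteen intervals of length $1/4$. These have bounded norm, so multiplying their approximations increases the error by a constant factor.
\end{proof}

\subsection{Arbitrary Positive Words}\label{sec:long}

\begin{lemma}[Positive continued fractions]\label{lem:long}
Let $M$ be the product of a positive word of bit length $N$. The ratio $M_{21}/M_{11}$ can be approximated with relative error $2^{-s}$ in constant depth and size $\poly(N,2^s)$.
\end{lemma}

\begin{proof}
Pad the word with identity factors to length $2^d$, where $d=O(\log N)$, and consider the binary tree of its dyadic subwords. Single factors are light, and the parent of a heavy subword is heavy. Call the maximal light dyadic subwords \emph{blocks}. They partition the word and can be listed in $\TC$. They are the leaves of a full binary tree whose internal nodes are the heavy subwords.

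Any $2d+1$ consecutive blocks include two siblings. To see this, take a run of blocks without siblings. In it, a left child can only be followed by a deeper left child, and a right child can only be preceded by a deeper right child. So the run consists of at most $d$ right children followed by at most $d$ left children. The union of two siblings is heavy, so any $2d+1$ consecutive blocks contain a heavy subword.

Put $s'=s+3$. Write $M=M'M''$, where $M'$ is the product of the last $(2d+1)s'$ blocks. If there are fewer blocks, take $M'=M$. We claim that $M'_{21}/M'_{11}$ approximates $M_{21}/M_{11}$ with relative error $2^{-s-2}$.

Only the first case needs proof. The product of a heavy word has diagonal entries whose product is at least $1+\bar q\bar r>2$, by~\eqref{eq:lower} and since its determinant is $1$. Diagonal entries of products of positive words are at least $1$ and are supermultiplicative. As $M'$ contains $s'$ disjoint heavy subwords, $M'_{11}M'_{22}\ge2^{s'}$. The first column of $M$ is a nonnegative combination of the columns of $M'$. Therefore
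\[
\frac{M'_{21}}{M'_{11}}\le\frac{M_{21}}{M_{11}}\le\frac{M'_{22}}{M'_{12}}
=\frac{M'_{21}}{M'_{11}}\Big(1+\frac1{M'_{11}M'_{22}-1}\Big),
\]
which proves the claim.

It remains to approximate $M'$. Apply Lemma~\ref{lem:light} to each of its blocks, with relative error $2^{-s}/(32(2d+1)s')$. All matrices are nonnegative, so the product of the approximations has entrywise relative error at most $2^{-s-4}$. We form this product exactly in two rounds: first within groups of $2d+1$ blocks, and then across the at most $s'$ groups. Expanding the entries as sums of products takes $2^{O(d)}$ terms in the first round and $2^{O(s)}$ in the second.
\end{proof}

\subsection{Circuit Complexity Bound for Diagonally Dominant SSMs}\label{sec:dom}

\begin{theorem}[Diagonally dominant SSMs in $\TC$]\label{thm:dom_tc0}
The problem $\SSM(\Dom,p)$ can be solved in constant depth and size $\poly(N,2^p)$. In particular, for every constant $c$, $\SSM(\Dom,c\log N)$ is in $\DLT$-uniform $\TC$.
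\end{theorem}

\begin{proof}
By Lemma~\ref{lem:resolvent}, it suffices to approximate the entries of $W^{-1}$ within $2^{-s}$, where $W=I-uA$ and $s=O(p+\log N)$. Since $W\succeq I$, these entries have absolute value at most $1$, so relative error $2^{-s}$ is enough.

Put $b_i=|W_{i,i+1}|$, $b_0=b_n=0$, and $q_i=W_{ii}-b_{i-1}-b_i$. Diagonal dominance gives $q_i\ge1$. The pivots $\pi_i=\theta_i/\theta_{i-1}$ satisfy $\pi_1=W_{11}$ and $\pi_i=W_{ii}-b_{i-1}^2/\pi_{i-1}$. Hence $\pi_i=b_i+\xi_i$, where
\[
\xi_1=q_1,\qquad \xi_i=q_i+\frac{b_{i-1}\xi_{i-1}}{b_{i-1}+\xi_{i-1}} .
\]
Consider the ratio $\xi$ of the second coordinate of a vector to the first. The matrix $E(q)$ changes it to $\xi+q$, and $R(1/b)$ changes it to $b\xi/(b+\xi)$. Let $j\le i$ be the largest index with $b_{j-1}=0$. Then $\xi_i=M_{21}/M_{11}$ for
\[
M=E(q_i)R(1/b_{i-1})E(q_{i-1})\cdots R(1/b_j)E(q_j).
\]
Lemma~\ref{lem:long} gives all pivots in parallel with relative error $2^{-s}/(16n)$. The minors $\theta_i$ are products of pivots, and the minors $\phi_i$ are obtained in the same way after reversing the indices. Formula~\eqref{eq:inverse} multiplies or divides by at most $2n$ approximate pivots, so its relative error is at most $2^{-s}$.
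\end{proof}

\subsection{Circuit Complexity Bound for Hard-Wired SSMs}\label{sec:wired}

\begin{definition}[Explicit family]\label{def:explicit}
A sequence of matrices $A_k\in\Tri$ is \emph{explicit} if the map $1^k\mapsto A_k$ is in $\DLT$-uniform $\TC$. A \emph{simulation} of it, for a given polynomial instance length $N=N(k)$, is a circuit family whose $k$-th member has $A_k$ built in and receives the remaining data of Definition~\ref{def:layer} as input.
\end{definition}

\begin{theorem}[$\LL$-uniform simulation]\label{thm:l_uniform}
Every explicit family has $\LL$-uniform $\TC$ simulations at every polynomial precision.
\end{theorem}

\begin{proof}
The minors $\theta_i$ and $\phi_i$ of $W=I-uA_k$ are polynomials in $u$. By the recurrence $\theta_i=W_{ii}\theta_{i-1}-W_{i-1,i}^2\theta_{i-2}$, each is an entry of a product of $2\times2$ polynomial matrices.

Their coefficients can be computed in logarithmic space. Clear denominators and substitute for $u$ a power of two that is large enough to separate the coefficients. Multiply the matrices from left to right modulo polynomially many primes of logarithmic length, and reconstruct the result by Fact~\ref{fact:arith}.

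Build these coefficients into the circuit. It can then evaluate~\eqref{eq:inverse} exactly at any rational $u\ge0$, and Lemma~\ref{lem:resolvent} finishes the proof.
\end{proof}

\section{Hardness}\label{sec:hard}

Sections~\ref{sec:chains} and~\ref{sec:gate} build a NAND gate from tridiagonal quadratic forms. Section~\ref{sec:tri_hard} proves hardness for $\Tri$. Sections~\ref{sec:uniformity} and~\ref{sec:precision} derive the limits on uniformity and on precision.

\subsection{Chains}\label{sec:chains}

\begin{definition}[Chain]\label{def:chain}
A \emph{chain} with $m\ge1$ edges is a quadratic form
\[
Q(u_0,\dots,u_m)=\sum_{i=0}^ma_iu_i^2-2\sum_{i=1}^mb_iu_{i-1}u_i,\qquad b_i>0,
\]
that is positive definite on the subspace $u_0=u_m=0$. Its \emph{response} is the form in $(u_0,u_m)$ obtained by minimizing over the other variables. Its \emph{excess} $\exc_Q(u)\ge0$ is $Q(u)$ minus the response at $(u_0,u_m)$.
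\end{definition}

To a form $\alpha u^2-2\beta uw+\gamma w^2$ with $\beta>0$ we attach the \emph{transfer matrix}
\[
M=\frac1\beta\begin{pmatrix}\alpha&1\\ \alpha\gamma-\beta^2&\gamma\end{pmatrix}.
\]
This is a bijection onto the matrices with $\det M=1$ and $M_{12}>0$. For example, for $t>0$ the matrix $R(t)E(q)$ corresponds to $(u-w)^2/t+qu^2$. Every such form is a chain with one edge. The transfer matrix of a chain is that of its response.

\begin{lemma}[Gluing]\label{lem:glue}
Let two chains have transfer matrices $M$ and $M'$, and suppose that $(M'M)_{12}>0$. Identify the last variable of the first chain with the first variable of the second, and add the forms. The result is a chain with transfer matrix $M'M$.
\end{lemma}

\begin{proof}
Minimize over the interiors of both chains. The shared variable then has diagonal coefficient $\pi=\gamma+\alpha'=\beta\beta'(M'M)_{12}>0$, so the sum is a chain. Eliminating this variable leaves the coefficients $\alpha-\beta^2/\pi$, $\beta\beta'/\pi$ and $\gamma'-\beta'^2/\pi$. These match $M'M$, whose entries in positions $11$, $12$ and $22$ are $\alpha\pi-\beta^2$, $\pi$ and $\gamma'\pi-\beta'^2$, each divided by $\beta\beta'$.
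\end{proof}

\subsection{A NAND Gate}\label{sec:gate}

We represent a bit $v$, with a sign $\sigma\in\{+1,-1\}$, by the response
\[
S^\sigma_v(u,w):=\sigma vu^2-2uw .
\]
For $\lambda>0$ we have $S_v^\sigma(\lambda u,w/\lambda)=\sigma\lambda^2vu^2-2uw$. So rescaling the two end variables amplifies the bit and leaves the coupling unchanged. This is why the signal does not decay along a formula.

\begin{lemma}[NAND gate]\label{lem:gate}
For each sign $\sigma$ there are rationals $a_i,\delta_i$ and choices $z_i\in\{x,y\}$ such that, for all $x,y\in\{0,1\}$, the form
\[
\Phi^\sigma_{x,y}=\sum_{i=0}^{36}a_iu_i^2+\sum_{i=2,4,\dots,34}\delta_iz_iu_i^2-2\sum_{i=1}^{36}u_{i-1}u_i
\]
is a chain with response $S^\sigma_{1-xy}$.
\end{lemma}

\begin{proof}
Let $t_0=0$ and $t_j=5^j$ for $1\le j\le9$. Let $D=\diag(2,1/2)$ and $c=-\sigma/(3t_9)$. Put $g_j=I$ for odd $j$, and
\[
g_2=D^x,\qquad g_4=E(cy),\qquad g_6=D^{-x},\qquad g_8=E(-cy).
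\]
Since $D^{-1}E(q)D=E(4q)$, we have $g_9\cdots g_1=E(3cxy)$. Define $M_j=R(t_j)\,g_j\,R(-t_{j-1})$.

Write $g_j=\left(\begin{smallmatrix}a&0\\ q&1/a\end{smallmatrix}\right)$. Then
\[
(M_j)_{12}=t_j/a-a\,t_{j-1}-q\,t_jt_{j-1}.
\]
If $q=0$, this is at least $t_j/2-2t_{j-1}>0$. Otherwise $a=1$ and $j\in\{4,8\}$, and it is at least $t_{j-1}(4-|c|t_j)>0$. So each $M_j$ is the transfer matrix of a single edge.

The partial products are $M_j\cdots M_1=R(t_j)\,g_j\cdots g_1$. Their $(1,2)$ entries are positive, because $g_j\cdots g_1$ is lower triangular with positive diagonal. By Lemma~\ref{lem:glue}, the nine edges form a chain with transfer matrix $R(t_9)E(3cxy)$. Multiply this chain by $t_9$, so that its response becomes $(u-w)^2-\sigma xy\,u^2$. Then add $(\sigma-1)u^2-w^2$ at its end variables $u,w$. The response is now $S^\sigma_{1-xy}$.

Only the even edges depend on the bits, and each of them depends on one bit. Each interior variable meets exactly one even edge, and the end variables meet none.

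Now subdivide every edge. For an edge term $-2\beta uw$, introduce a variable $v$ and add $(v-\beta(u+w))^2/\beta$. This cancels the term $-2\beta uw$ and creates the edges $-2uv-2vw$. It preserves both the chain property and the response. Afterwards all couplings equal $1$, every diagonal coefficient depends on at most one bit, and the end coefficients depend on none. Subdivide every edge once more. There are now $36$ edges, and the variables of odd index have diagonal coefficient $1$. Any function of one bit is affine, so the form has the stated shape.
\end{proof}

\begin{lemma}[NAND trees as chains]\label{lem:tree}
There are a finite set $\Sigma\subset\Q$ and a constant $K$ with the following property. Given a sign $\sigma$ and the leaves of a complete NAND tree of height $d$ and value $v$, one can compute in $\TC$ a chain $Q$ with $m$ edges, $34^d\le m\le36^d$, such that
\begin{enumerate}
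\item all coefficients of $Q$ lie in $\Sigma$;
\item the response of $Q$ is $S^\sigma_v$;
\item $\max_iu_i^2\le K^d\big(\exc_Q(u)+u_0^2+u_m^2\big)$ for all $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $d=0$ take the single edge $S_v^\sigma$. For $d\ge1$, let $x,y$ be the values of the two subtrees, and start from $\Phi^\sigma_{x,y}$. We call its $37$ variables the \emph{skeleton}.

Every rational $\delta$ equals $\lambda^2-\mu^2$ for positive rationals $\lambda,\mu$: take $(s\pm\delta/s)/2$ with $s=1+|\delta|$. So for each $i=2,4,\dots,34$ we can write
\[
\delta_iz_iu_i^2-2u_{i-1}u_i-2u_iu_{i+1}
=S^{+}_{z_i}(\lambda_iu_i,\,u_{i-1}/\lambda_i)+S^{-}_{z_i}(\mu_iu_i,\,u_{i+1}/\mu_i).
\]
We call the $34$ terms on the right the \emph{slots}. They account for all edges except the first and the last. Replace each slot by the chain constructed for the corresponding subtree and sign, with fresh interior variables and with the indicated rescaled end variables. This defines $Q$ without knowledge of $x$ or $y$. The number of edges satisfies $m_0=1$ and $m_d=34m_{d-1}+2$.

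\emph{Coefficients.} The first and last edges of a gate are not slots. Hence rescalings from different levels never multiply. Each coefficient of $Q$ receives contributions from at most three gates or leaves, and each contribution comes from a fixed finite list. This gives item~1.

\emph{Response.} Minimizing over the fresh variables returns $\Phi^\sigma_{x,y}$. Thus $Q$ is a chain with response $S^\sigma_{1-xy}$, which is item~2. Moreover, $\exc_Q$ is the excess of $\Phi^\sigma_{x,y}$ plus the excesses of the $34$ inserted chains.

\emph{Conditioning.} Let $V=\exc_Q(u)+u_0^2+u_m^2$. The excess of $\Phi^\sigma_{x,y}$ plus the squares of its end variables is a positive definite form on the skeleton. There are only eight such forms, so the squared norm of the skeleton is at most $K_0V$ for a constant $K_0$. Let $\Lambda\ge1$ bound all $\lambda_i^{\pm2}$ and $\mu_i^{\pm2}$. By induction, each fresh variable has square at most $K^{d-1}(V+\Lambda K_0V)$. Item~3 follows with $K=1+\Lambda K_0$.

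\emph{Uniformity.} Each copy of a gate or leaf in $Q$ is named by the sequence of at most $d$ slots that leads to it. There are $2^{O(d)}$ names, which is polynomial in the number of leaves. From a name we can read off the tree node and the sign. The orientation of the copy is a parity, and its position is a signed sum of at most $d$ offsets. These are computable in $\TC$, and each coefficient of $Q$ is a sum over names.
\end{proof}

\subsection{Hardness at Constant Precision}\label{sec:tri_hard}

\begin{theorem}[Tridiagonal SSMs are $\NC$-hard]\label{thm:tri_hard}
The problem $\SSM(\Tri,3)$ is $\NC$-hard. This holds for instances in which
\begin{itemize}
\item $A$ has integer entries bounded by an absolute constant, its off-diagonal entries are nonnegative, and its eigenvalues lie in $[-O(1),-n^{-O(1)}]$;
\item $C_t=e_1$, $B_t$ is a fixed constant multiple of $e_1$, and $x_t=1$ for all $t$;
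\item either $\Delta_t=1$ for all $t$ and $L=\poly(n)$, or $L=1$ and $\Delta_1=\poly(n)$. Both choices give hardness.
\end{itemize}
\end{theorem}

\begin{proof}
We reduce from Fact~\ref{fact:nand}. Let $Q$ be the chain of Lemma~\ref{lem:tree} with $\sigma=+1$, and let $n=m+1$. Let $T$ be the symmetric tridiagonal matrix of the form $Q+2u_0^2+u_m^2$, with $u_0$ as its first coordinate. Then
\begin{equation}\label{eq:top}
u^\top Tu=\exc_Q(u)+(1+v)u_0^2+(u_0-u_m)^2 .
\end{equation}
We have $u_0^2+(u_0-u_m)^2\ge(u_0^2+u_m^2)/3$. So item~3 of Lemma~\ref{lem:tree} shows that the least eigenvalue of $T$ is at least $\lambda:=1/(3nK^d)=n^{-O(1)}$. The largest eigenvalue is $O(1)$ by item~1.

The minimum of~\eqref{eq:top} for fixed $u_0$ is $(1+v)u_0^2$. By the Schur complement formula,
\[
e_1^\top T^{-1}e_1=\frac1{1+v}.
\]
Let $\Gamma$ be a positive common denominator of $\Sigma$. Put $A=-\Gamma T$, $B_t=\Gamma e_1$, $C_t=e_1$ and $x_t=1$. With $\tau=\sum_t\Delta_t$, the sum~\eqref{eq:unroll} telescopes to
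\[
y_L=e_1^\top G(\tau)\,\Gamma e_1=e_1^\top(I-e^{\tau A})T^{-1}e_1 .
\]
This differs from $1/(1+v)$ by at most $e^{-\tau\lambda}/\lambda$, which is at most $1/16$ for a suitable integer $\tau=\poly(n)$. An approximation of $y_L$ within $1/8$ is then below $3/4$ exactly when $v=1$.
\end{proof}

\begin{remark}
For $L=1$, the output is the first entry of $\ov B_1$. So unless $\TC=\NC$, the discretization lemma of~\cite{cll24} has no analogue for $\Tri$, even with constant error. The proof also shows that approximating an entry of the inverse of a positive definite tridiagonal matrix, within a constant, is $\NC$-hard when the entries come from a fixed finite set and the condition number is polynomial.
\end{remark}

\subsection{The Limit on Uniformity}\label{sec:uniformity}

In a trained model the state matrix is fixed. The cost found in Theorem~\ref{thm:tri_hard} then falls on the machine that constructs the circuit.

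\begin{theorem}[$\DLT$-uniformity fails]\label{thm:uniformity}
There are an explicit family with bounded integer entries and a polynomial instance length for which no $\DLT$-uniform $\TC$ simulation at precision $3$ exists, unless $\CH=\PSPACE$.
\end{theorem}

\begin{proof}
Read the binary expansion of $k$ as a quantified Boolean formula in prenex conjunctive normal form, and treat malformed strings as false. The formula has at most $\lceil\log(k+1)\rceil$ variables. Add dummy variables so that its prefix is $\exists\forall\cdots\exists\forall$, of length $d=2\lceil\log(k+1)\rceil$. Its truth value is then the value of a complete NAND tree of height $d$. The $2^d=\poly(k)$ leaves are the values of the quantifier-free part, and they can be computed from $1^k$ in $\TC$.

Let $A_k$ be the matrix that the proof of Theorem~\ref{thm:tri_hard} assigns to this tree. The family is explicit. The other data in that proof are also computable from $1^k$ in $\TC$, and they fit in a polynomial instance length. Feeding them to a $\DLT$-uniform simulation decides in $\TC$, on input $1^k$, whether the formula is true. By Fact~\ref{fact:tally}, a $\PSPACE$-complete problem lies in $\CH$.
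\end{proof}

\subsection{The Limit on Precision}\label{sec:precision}

A \emph{$(w,0)$-formula} is a bit. A \emph{$(w,j)$-formula} has the form $\bigvee_{a=1}^w(F_a\wedge F'_a)$, where all $F_a,F'_a$ are $(w,j-1)$-formulas. A complete NAND tree of height $2j$ is a $(2,j)$-formula. By repeated squaring, distance-$2^j$ connectivity on $w$ vertices is a $(w,j)$-formula in the entries of the adjacency matrix with loops added.

\begin{lemma}[Encoding formulas in $\Dom$]\label{lem:encode}
For all $w,j\ge1$ there are integers $n\le(10w)^j+1$ and $p_0=O(8^j\log n)$ with the following property. Each $(w,j)$-formula has an instance with $L=1$ and an $n\times n$ integer matrix $A\in\Dom$. The entries of $A$ have absolute value at most $2^{p_0}$, and each depends on at most three leaves. The value of the formula can be decoded in $\TC$ from any approximation of $y_1$ within $2^{-p_0}$. For $w=2$ the instance is computable in $\TC$.
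\end{lemma}

\begin{proof}
\emph{Step 1: from formulas to words.} Let $\eps$ be an indeterminate, and write $E(\eps)=I+\eps\mathbf e$ and $R(\eps)=I+\eps\mathbf f$. Let $[X,Y]=XYX^{-1}Y^{-1}$. Suppose that $X=I+\eps^aX_0+O(\eps^{a+1})$ and $Y=I+\eps^bY_0+O(\eps^{b+1})$ with $a,b\ge1$. The identity $[X,Y]-I=(XY-YX)X^{-1}Y^{-1}$ gives
\begin{equation}\label{eq:comm}
[X,Y]=I+\eps^{a+b}(X_0Y_0-Y_0X_0)+O(\eps^{a+b+1}).
\end{equation}
For a bit $v$ put $U(v)=E(v\eps)$ and $V(v)=R(v\eps)$. For $F=\bigvee_a(F_a\wedge F_a')$ put
\[
U(F)=\prod_a\big[[U(F_a),V(F'_a)],E(\eps)\big],\qquad
V(F)=\prod_a\big[[V(F_a),U(F'_a)],R(\eps)\big].
\]
The matrix $\mathbf h=\mathbf e\mathbf f-\mathbf f\mathbf e$ satisfies $\mathbf h\mathbf e-\mathbf e\mathbf h=2\mathbf e$ and $\mathbf f\mathbf h-\mathbf h\mathbf f=2\mathbf f$. By~\eqref{eq:comm} and induction on $j$,
\[
U(F)=I+\eps^k\nu(F)\mathbf e+O(\eps^{k+1}),\qquad V(F)=I+\eps^k\nu(F)\mathbf f+O(\eps^{k+1}),
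\]
where $k=2^{j+1}-1$, $\nu(v)=v$ and $\nu(F)=2\sum_a\nu(F_a)\nu(F_a')$. So $\nu(F)$ is a nonnegative integer, and it is positive exactly when $F$ is true.

The word $U(F)$ has $\ell_j=w(8\ell_{j-1}+2)\le(10w)^j$ letters, where $\ell_0=1$. Each letter depends on at most one leaf. After inserting identity factors, and with $n=\ell_j+1$, we have
\[
U(F)=E(a_n\eps)R(b_{n-1}\eps)\cdots R(b_1\eps)E(a_1\eps),\qquad a_i,b_i\in\{-1,0,1\}.
\]
Counting the terms of degree $k$ shows that $\nu(F)<P:=(2n)^k$.

\emph{Step 2: making the word positive.} Replace each $a_i$ and $b_i$ by the member of $\{1,P-1,P\}$ that is congruent to it modulo $P$. Let $g(\eps)=\sum_{i\ge1}g_i\eps^i$ be the $(2,1)$ entry of the new product. Its coefficients are integers with $0\le g_i\le(2nP)^i$, and we have $g_1>0$ and $g_k\equiv\nu(F)\pmod P$.

Put $Z=8(2nP)^{k+1}$ and $\gamma=g(1/Z)$. Then $0<\gamma<1$, and
\[
Z^k\gamma=\sum_{i\le k}g_iZ^{k-i}+\zeta\qquad\text{with }0\le\zeta\le1/4 .
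\]
Since $P$ divides $Z$, the integer $\sum_{i\le k}g_iZ^{k-i}$ is congruent to $\nu(F)$ modulo $P$.

\emph{Step 3: the layer.} Put $q_i=a_i/Z$ and $r_i=b_i/Z$. Let $T$ be the matrix of the form
\[
\sum_{i=1}^nq_iu_i^2+\sum_{i=1}^{n-1}(u_{i+1}-u_i)^2/r_i .
\]
Define a vector $u$ and numbers $\psi_i$ by $u_1=1$, $\psi_0=0$, $\psi_i=\psi_{i-1}+q_iu_i$ and $u_{i+1}=u_i+r_i\psi_i$. These updates apply the factors of the word to $(1,0)^\top$, so $\psi_n=\gamma$. They also give $Tu=\psi_ne_n$. Hence $e_1^\top T^{-1}e_n=1/\gamma$.

Let $\Gamma=P(P-1)Z$ and $A=-\Gamma T$. This is an integer matrix in $\Dom$ with $A\preceq-I$, and its entries have absolute value at most $3\Gamma Z$. Put
\[
p_0=\lceil\log(32\,\Gamma Z^k)\rceil=O(k^3\log n),\qquad \Delta_1=p_0,\quad B_1=e_n,\quad C_1=e_1,\quad x_1=1 .
\]
Then $y_1=e_1^\top(I-e^{\Delta_1A})(\Gamma T)^{-1}e_n$ is within $e^{-p_0}$ of $1/(\Gamma\gamma)$.

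\emph{Step 4: decoding.} If $|\tilde y-y_1|\le2^{-p_0}$, then $\tilde y=(1+\eta)/(\Gamma\gamma)$ with $|\eta|\le1/(16Z^k)$. So $Z^k/(\Gamma\tilde y)$ is within $1/8$ of $Z^k\gamma$. Round it to the nearest integer and reduce modulo $P$. The result is $\nu(F)$.

For $w=2$, a letter of $U(F)$ is named by $O(j)$ bits, and its position and value are computed as in the proof of Lemma~\ref{lem:tree}. So the instance is computable in $\TC$.
\end{proof}

\begin{theorem}[Precision beyond logarithmic]\label{thm:precision}
\leavevmode
\begin{enumerate}
\item[(a)] For every constant $\eps>0$, the problem $\SSM(\Dom,N^\eps)$ is $\NC$-hard.
\item[(b)] Assume Hypothesis~\ref{hyp:conn}. If $p(N)/\log N\to\infty$, then $\SSM(\Dom,p)$ has no threshold circuits of constant depth and polynomial size, uniform or not.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:encode} with $w=2$. Both $n$ and $p_0$ are polynomial in the number $4^j$ of leaves. Pad the instance until $N^\eps\ge p_0$, and use Fact~\ref{fact:nand}.

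(b) Suppose that such circuits exist. Fix $j$, and apply Lemma~\ref{lem:encode} to the formula for distance-$2^j$ connectivity on $w$ vertices. With fields of fixed width, the instance has length $N$ with $n\le N\le(np_0)^{O(1)}$. As $j$ is fixed, $p_0=O(8^j\log N)\le p(N)$ for all large $w$.

Each bit of the instance depends on at most three adjacency bits. Compose this encoding with the assumed circuit and the decoder. This gives threshold circuits for distance-$2^j$ connectivity of depth $c$ and size $O(w^{cj})$, where $c$ does not depend on $j$. That contradicts Hypothesis~\ref{hyp:conn}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For diagonal SSMs, $\DLT$-uniformity and polynomial precision come at no cost. For symmetric, tridiagonal, negative semidefinite state matrices, each of them has a price. Explicit families have $\LL$-uniform simulations, and these cannot always be made $\DLT$-uniform unless $\CH=\PSPACE$. Diagonally dominant layers have $\DLT$-uniform simulations at logarithmic precision. These cannot reach polynomial precision unless $\TC=\NC$, and under Hypothesis~\ref{hyp:conn} they cannot reach any precision $\omega(\log N)$.

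Our results concern a single layer, and we have not optimized the constants. We leave open whether Hypothesis~\ref{hyp:conn} can be replaced by a separation of standard classes.

\begin{thebibliography}{99}
\small

\bibitem{all99} E.~Allender. The permanent requires large uniform threshold circuits. \emph{Chicago J. Theoret. Comput. Sci.}, 1999.

\bibitem{aab99} E.~Allender, A.~Ambainis, D.~A.~M. Barrington, S.~Datta and H.~L\^eThanh. Bounded depth arithmetic circuits: counting and closure. In \emph{ICALP}, 1999.

\bibitem{bar89} D.~A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in $\NC$. \emph{J. Comput. Syst. Sci.}, 38, 1989.

\bibitem{bis90} D.~A.~M. Barrington, N.~Immerman and H.~Straubing. On uniformity within $\NC$. \emph{J. Comput. Syst. Sci.}, 41, 1990.

\bibitem{bip98} P.~Beame, R.~Impagliazzo and T.~Pitassi. Improved depth lower bounds for small distance connectivity. \emph{Computational Complexity}, 7, 1998.

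\bibitem{bc92} M.~Ben-Or and R.~Cleve. Computing algebraic formulas using a constant number of registers. \emph{SIAM J. Comput.}, 21, 1992.

\bibitem{bir57} G.~Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.}, 85, 1957.

\bibitem{biz18} K.~Bringmann, C.~Ikenmeyer and J.~Zuiddam. On algebraic branching programs of small width. \emph{J. ACM}, 65, 2018.

\bibitem{cost16} X.~Chen, I.~C. Oliveira, R.~A. Servedio and L.-Y. Tan. Near-optimal small-depth lower bounds for small distance connectivity. In \emph{STOC}, 2016.

\bibitem{cll24} Y.~Chen, X.~Li, Y.~Liang, Z.~Shi and Z.~Song. The computational limits of state-space models and Mamba via the lens of circuit complexity. arXiv:2412.06148, 2024.

\bibitem{chi25} D.~Chiang. Transformers in $\DLT$-uniform $\TC$. arXiv:2409.13629, 2024.

\bibitem{dms84} S.~Demko, W.~F. Moss and P.~W. Smith. Decay rates for inverses of band matrices. \emph{Math. Comp.}, 43, 1984.

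\bibitem{dlt17} D.~Doron, F.~Le~Gall and A.~Ta-Shma. Probabilistic logarithmic-space algorithms for Laplacian solvers. In \emph{APPROX/RANDOM}, 2017.

\bibitem{fl18} B.~Fefferman and C.~Y.-Y. Lin. A complete characterization of unitary quantum space. In \emph{ITCS}, 2018.

\bibitem{gd23} A.~Gu and T.~Dao. Mamba: linear-time sequence modeling with selective state spaces. arXiv:2312.00752, 2023.

\bibitem{ggr22} A.~Gu, K.~Goel and C.~R\'e. Efficiently modeling long sequences with structured state spaces. In \emph{ICLR}, 2022.

\bibitem{ggb22} A.~Gupta, A.~Gu and J.~Berant. Diagonal state spaces are as effective as structured state spaces. In \emph{NeurIPS}, 2022.

\bibitem{hab02} W.~Hesse, E.~Allender and D.~A.~M. Barrington. Uniform constant-depth threshold circuits for division and iterated multiplication. \emph{J. Comput. Syst. Sci.}, 65, 2002.

\bibitem{lyo98} T.~J. Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoamericana}, 14, 1998.

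\bibitem{ms10} M.~Mahajan and J.~Sarma. On the complexity of matrix rank and rigidity. \emph{Theory Comput. Syst.}, 46, 2010.

\bibitem{mp00} C.~Mereghetti and B.~Palano. Threshold circuits for iterated matrix product and powering. \emph{RAIRO Theor. Inform. Appl.}, 34, 2000.

\bibitem{mjl26} W.~Merrill, H.~Jiang, Y.~Li, A.~Lin and A.~Sabharwal. Why are linear RNNs more parallelizable? arXiv:2603.03612, 2026.

\bibitem{mps24} W.~Merrill, J.~Petty and A.~Sabharwal. The illusion of state in state-space models. In \emph{ICML}, 2024. arXiv:2404.08819.

\bibitem{ncb26} F.~Nowak, R.~Cotterell and R.~Boumasmoud. An algebraic view of the expressivity of recurrent language models. arXiv:2606.01765, 2026.

\bibitem{ps88} I.~Parberry and G.~Schnitger. Parallel computation with threshold functions. \emph{J. Comput. Syst. Sci.}, 36, 1988.

\bibitem{rob93} D.~Robinson. \emph{Parallel Algorithms for Group Word Problems}. PhD thesis, University of California, San Diego, 1993.

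\bibitem{ruz81} W.~L. Ruzzo. On uniform circuit complexity. \emph{J. Comput. Syst. Sci.}, 22, 1981.

\bibitem{ssv76} E.~B. Saff, A.~Sch\"onhage and R.~S. Varga. Geometric convergence to $e^{-z}$ by rational functions with real poles. \emph{Numer. Math.}, 25, 1976.

\bibitem{skrc26} M.~Shakerinava, B.~Khavari, S.~Ravanbakhsh and S.~Chandar. The expressive limits of diagonal SSMs for state-tracking. arXiv:2603.01959, 2026.

\end{thebibliography}

\appendix

\section{Approximating the Exponential with Real Poles}\label{app:rational}

Geometric convergence with a repeated real pole is due to~\cite{ssv76}. We need simple poles and explicit coefficients of size $2^{O(m)}$, so we give a direct construction.

\begin{proof}[Proof of Lemma~\ref{lem:rational}]
Let $\kappa=2^{12}$, $K=\kappa^2m$ and $\rho=\kappa m$. Put $H=\sum_{j=1}^K1/(K+j)\in[1/2,1]$, and $z_j=H(K+j)$ for $1\le j\le K$. Then $K/2\le z_j\le2K$ and $\sum_j1/z_j=1$. Define
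\[
Q(\lambda)=\prod_{j=1}^K(1+\lambda/z_j),\qquad e^{-\lambda}Q(\lambda)=\sum_{k\ge0}a_k\lambda^k,\qquad P(\lambda)=\sum_{k\le m}a_k\lambda^k .
\]
Our approximation is $P/Q$.

For complex $|w|\le1/2$ we have $|\ln(1+w)-w|\le|w|^2$. So on the disc $|\lambda|\le\rho$,
\[
|e^{-\lambda}Q(\lambda)|\le\exp\Big(\rho^2\sum_jz_j^{-2}\Big)\le\exp(2\rho^2/K)=e^{2m}\le8^m .
\]
Cauchy's estimate gives $|a_k|\le8^m\rho^{-k}$.

\emph{Small arguments.} Let $0\le\lambda\le\rho/32$. Since $Q(\lambda)\ge1$,
\[
\Big|e^{-\lambda}-\frac{P(\lambda)}{Q(\lambda)}\Big|\le2\cdot8^m(\lambda/\rho)^{m+1}\le2\cdot4^{-m}\lambda/\rho\le2^{-m}\min\{1,\lambda\}.
\]

\emph{Large arguments.} Let $y=32\lambda/\rho\ge1$, so that $\lambda\ge128m$. Then $|P(\lambda)|\le2\cdot8^my^m\le(16y)^m$. Bernoulli's inequality gives
\[
Q(\lambda)\ge\Big(1+\frac\lambda{2K}\Big)^{\kappa^2m}\ge\Big(\frac\lambda{2m}\Big)^m=(64y)^m .
\]
The error is therefore at most $e^{-128m}+4^{-m}\le2^{-m}$.

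\emph{Partial fractions.} Since $\deg P<K$, we have $P/Q=\sum_jc_j/(1+\lambda/z_j)$ with
\[
c_j=\frac{P(-z_j)}{\prod_{i\ne j}(1-z_j/z_i)} .
\]
Setting $\lambda=0$ gives $\sum_jc_j=1$. The numerator of $c_j$ has absolute value at most $(m+1)8^m(2\kappa)^m=2^{O(m)}$. Since $|1-z_j/z_i|\ge|i-j|/(2K)$, the denominator has absolute value at least
\[
\frac{(j-1)!\,(K-j)!}{(2K)^{K-1}}\ge\frac{(K-1)!}{(4K)^{K-1}}=2^{-O(m)} .
\]
Hence $\sum_j|c_j|\le2^{O(m)}$. All the displayed quantities that define $z_j$ and $c_j$ are computable in $\TC$ by Fact~\ref{fact:arith}.
\end{proof}

\end{document}
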